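# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR SMOOTHED ISOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Mukerjee (1988) proved that isotonic regression, smoothed with the rectangular kernel, is asymptotically normal at a point of positive slope and positive design density, given local smoothness, a finite third moment and suitable bandwidths $b_n$. We derive this theorem from one supporting line and the Hájek–Rényi inequality. The proof covers all bandwidths with $nb_n^3\to\infty$ and $nb_n^5\to0$, and it extends to log-concave kernels with mean zero. For integrable responses, the same supporting line gives strong consistency in the interior of the design support, where the regression function is continuous.

*Key words and phrases.* Isotonic regression, greatest convex minorant, Hájek–Rényi inequality, asymptotic normality.

## 1. Introduction

Consider i.i.d. pairs $(X_i,Y_i)$, $1\le i\le n$, where $X_1$ has density $g$ and distribution function $F$. The regression function $m(x)=E[Y_1\mid X_1=x]$ is assumed throughout to be nondecreasing. Write $e_i=Y_i-m(X_i)$ and $v(x)=\operatorname{Var}[Y_1\mid X_1=x]$.

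Label the pairs $(X_{(i)},Y_{(i)})$ in increasing order of the first coordinate, and put $S_j=\sum_{i\le j}Y_{(i)}$. Let $G$ be the greatest convex minorant on $[0,n]$ of the cumulative sum diagram $\{(j,S_j):0\le j\le n\}$. The isotonic estimator of Brunk (1958) is

$$m_n^*(X_{(i)})=G(i)-G(i-1),\qquad 1\le i\le n. \tag{1.1}$$

Mukerjee (1988) smoothed these values with a kernel. His main theorem (Theorem 4.2 there) says that, for the rectangular kernel, the result has the same normal limit as the ordinary kernel estimator. The difficulty is to show that the residuals $Y_i-m_n^*(X_i)$ have a negligible sum over the kernel window. For this he introduces two localized isotonic estimators, adapts a lemma of Wright (1981), and applies a law of the iterated logarithm going back to Makowski (1973). He also uses theorems of Nadaraya (1965) and Schuster (1972).

Partial sums of the residuals are the gaps $S_j-G(j)$, so the problem is of the type studied by Kiefer and Wolfowitz (1976). Mammen (1991) and Durot and Lopuhaä (2014) use this connection to study smoothed isotonic estimators, and we borrow the reduction from that literature. Uniform bounds for the gap in regression are due to Durot and Tocquet (2003) and Pal and Woodroofe (2006). The uniform order $n^{1/3}(\log n)^{2/3}$ is, however, too large for Mukerjee's smallest bandwidths.

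At a single point the logarithm disappears. This was shown for empirical distribution functions by Wang (1994), and in a general setting by Durot and Lopuhaä (2014, Theorem 2.6), whose result is the closest to our Lemma 4.1. Their method uses an approximating process with exponential tails and a localization lemma, and their regression example has a nearly equispaced design and i.i.d. errors. Groeneboom and Jongbloed (2023) take a different route to the normality of a related estimator, using sub-Gaussian errors, $L_2$ rates and entropy bounds.

We bound the gap directly. A line below the cumulative sum diagram also lies below $G$, so the gap is at most the maximum of a walk with negative drift. One application of the Hájek–Rényi inequality then bounds its expectation. That inequality has been used before to localize isotonic estimators [see, for example, Álvarez and Yohai (2011)]. Here no localization is needed, and neither is an approximating process or any previous asymptotic result about $m_n^*$.

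The whole proof of Mukerjee's theorem consists of Lemma 2.1, Lemma 4.1 and the proof of Theorem 4.2. Corollary 4.4 gives the extension to log-concave kernels raised in his Remark 4.3, for kernels with mean zero. Section 3, which is not used in Section 4, reproves his consistency theorem with its integrability requirement made explicit. It also shows that his assertion about the derivative fails as stated.

## 2. The estimator

Let $k$ be a log-concave density and let $0<b_n\to0$. Put $k_i(x)=k[(x-X_i)/b_n]$. Wherever the denominator is positive, Mukerjee's estimator is

$$m_n(x)=\sum_{i=1}^n k_i(x)\,m_n^*(X_i)\Big/\sum_{i=1}^n k_i(x). \tag{2.1}$$

This function is nondecreasing (Remark 2.2). We extend both $m_n$ and $m_n^*$ to nondecreasing functions on the line. The choice of extension plays no role.

Our basic quantity is the residual sum

$$D_n(t)=\sum_{X_i\le t}[Y_i-m_n^*(X_i)].$$

**LEMMA 2.1.** *Fix $t$, let $d_i=|m(X_i)-m(t)|$, and define*

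$$M^-=\max_{s\le t}\sum_{s<X_i\le t}(e_i-d_i),\qquad M^+=\max_{s\ge t}\sum_{t<X_i\le s}(-e_i-d_i),$$

*where empty sums are $0$. Then $0\le D_n(t)\le\max(M^-,M^+)$.*

**PROOF.** Let $j=\#\{i:X_i\le t\}$ and $\lambda=m(t)$. Since $G(0)=0$, (1.1) gives $D_n(t)=S_j-G(j)\ge0$. The line $u\mapsto\lambda u+\min_l(S_l-\lambda l)$ lies below the diagram, hence below $G$. Evaluating it at $j$ gives

$$D_n(t)\le\max_{0\le l\le n}\,[S_j-S_l-\lambda(j-l)].$$

For $l\le j$, the bracket is a sum of terms $Y_i-\lambda=e_i-d_i$ with $X_i\le t$. For $l\ge j$, it is a sum of terms $\lambda-Y_i=-e_i-d_i$ with $X_i>t$. These are exactly the sums defining $M^-$ and $M^+$. □

**REMARK 2.2.** The following elementary facts are needed only for Section 3 and Corollary 4.4.

(i) The vertices of $G$ belong to the diagram, so the fitted values are block averages of the responses. Hence

$$\sum_i|m_n^*(X_i)|\le\sum_i|Y_i|. \tag{2.2}$$

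(ii) The function $\log k$ is concave and tends to $-\infty$ in both directions. Thus $k$ is bounded, and there are $R,\gamma>0$ such that

$$k(\pm(u+h))\le e^{-\gamma h}k(\pm u),\qquad u\ge R,\ h\ge0. \tag{2.3}$$

(iii) If (2.1) is defined at $x<z$, then $m_n(z)-m_n(x)$ is a positive multiple of

$$\sum_{X_i<X_j}[m_n^*(X_j)-m_n^*(X_i)]\,[k_i(x)k_j(z)-k_j(x)k_i(z)].$$

Both brackets are nonnegative, the second by log-concavity. This proof of Mukerjee's monotonicity property is taken from Pinelis (2020).

## 3. Consistency of the estimator

For an interval $I$, write $I_\varepsilon$ for its open $\varepsilon$-neighborhood and $N_n(I)$ for the number of design points in $I$.

**THEOREM 3.1.** *Let $I$ be a compact interval. Suppose that, for some $\varepsilon>0$, the support of $X_1$ contains $I_\varepsilon$ and $m$ is continuous on $I_\varepsilon$. Assume $E|e_1|<\infty$ and, if $k$ has unbounded support, also $E|Y_1|<\infty$. Then, for any $b_n\to0$,*

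$$\sup_{x\in I}|m_n(x)-m(x)|\to0\quad\text{a.s.}$$

**PROOF.** All limits in this proof are almost sure. By the strong law and the Glivenko–Cantelli argument, the two monotone functions $t\mapsto n^{-1}\sum_{X_i\le t}e_i^{\pm}$ converge uniformly. Their limits coincide because $E[e_1\mid X_1]=0$. Thus

$$\Delta_n=\sup_{s<t}\Big|\sum_{s<X_i\le t}e_i\Big|=o(n).$$

Lemma 2.1 gives $0\le D_n\le\Delta_n$ on $I_\varepsilon$. For $s<t$ in $I_\varepsilon$, the averages of $m_n^*$ and of $m$ over the design points in $(s,t]$ therefore differ by at most $2\Delta_n/N_n((s,t])\to0$. By monotonicity, $m_n^*(s)\le m(t)+o(1)$ and $m_n^*(t)\ge m(s)-o(1)$. Continuity now yields

$$m_n^*(y)\to m(y)\qquad\text{for each }y\in I_\varepsilon. \tag{3.1}$$

Fix $x\in I$ and $0<\eta<\varepsilon/4$. Put $J=(x+2\eta,x+3\eta]$ and $y=x+4\eta$. If $k(u_0)>0$, then (2.1) is defined at every point $X_i+b_nu_0$. So for large $n$ it is defined at some $z_n\in(x,x+\eta)$. Let $w_i=k_i(z_n)/\sum_lk_l(z_n)$. By monotonicity of $m_n$ and $m_n^*$,

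$$m_n(x)\le m_n(z_n)\le m_n^*(y)+\sum_{X_i>y}w_i[m_n^*(X_i)-m_n^*(y)].$$

If $k$ has compact support, the last sum eventually vanishes. Otherwise, for large $n$, (2.3) gives $w_i\le e^{-\gamma\eta/b_n}w_l$ whenever $X_i>y$ and $X_l\in J$. Summing over $l$ shows that

$$\max_{X_i>y}w_i\le e^{-\gamma\eta/b_n}/N_n(J)=o(1/n).$$

The sum then tends to $0$ by (2.2), (3.1) and the strong law.

In both cases $\limsup m_n(x)\le m(x+4\eta)$. Symmetrically, $\liminf m_n(x)\ge m(x-4\eta)$. Letting $\eta\downarrow0$ gives $m_n(x)\to m(x)$. Since $m_n$ is monotone and $m$ is continuous, the convergence is uniform on $I$. □

**REMARK 3.2.** Mukerjee's Theorem 3.3 states its moment condition on the errors only over $I_\varepsilon$. For kernels of unbounded support it also requires a bounded $m$, second moments and polynomially small bandwidths. Theorem 3.1 contains his result if $Y_1$ is understood to be integrable, as is usual in defining a regression function. It also does so if his moment condition is read over the whole support.

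Some global condition of this kind is necessary. Let $X_1$ be uniform on $(0,3)$, let $\xi$ be an independent standard normal variable, and set $Y_1=\xi/\min(X_1,1)^2$. Then $m=0$, and the errors are standard normal on $(1,3)$. The sum $\sum_{i\ge2}|Y_{(i)}|$ is $O_p(n^2)$, while $X_{(1)}^{-2}$ is of order $n^2$, and the normal factor in $Y_{(1)}$ is independent of both. So, with probability bounded away from $0$, we have $S_j\ge n$ for all $j\ge1$, which forces $m_n\ge1$ wherever (2.1) is defined.

**REMARK 3.3.** Mukerjee's Theorem 3.5 asserts uniform consistency of $m_n'$ for compactly supported kernels with only a first moment. This assertion is false. Take $X_1$ standard normal, $m(x)=x$, and symmetric errors independent of the design with $P\{|e_1|>t\}=(1+t)^{-6/5}$. Take $I=[0,2]$, $b_n=n^{-1/4}$, and $k(u)$ proportional to $\exp[1/(u^2-1)]$ on $(-1,1)$. His hypotheses all hold.

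The event $\{0\le X_i\le1,\ Y_i>n^{4/5}\}$ has probability $p_n\asymp n^{-24/25}$. So with probability tending to $1$ it occurs for some $i\le n$, and we take the first such $i$. Given $i$ and $(X_i,Y_i)$, the law of each other pair is at most $(1-p_n)^{-1}$ times its original law. Hence

$$T=\sum_{X_i<X_l\le X_i+3b_n}(3+|Y_l|)=O_p(n^{3/4}).$$

By (3.1), eventually $m_n^*(2)\le3$. Since $D_n(X_i-)\ge0$, we get $D_n\ge n^{4/5}-3-T>0$ throughout $[X_i,X_i+3b_n]$, with probability tending to $1$. No design point in this interval then gives a vertex of $G$, so they all have the same fitted value. With probability tending to $1$, (2.1) is also defined throughout $I$. Thus $m_n'=0$ on $(X_i+b_n,X_i+2b_n)$, whereas $m'=1$. We do not consider the derivative further.

## 4. Asymptotic normality

We use the inequality of Hájek and Rényi (1955) in the following form. If $\xi_1,\dots,\xi_N$ are independent with mean $0$ and finite variances, and $0<c_1\le\dots\le c_N$, then

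$$P\{|\xi_1+\dots+\xi_l|\ge c_l\text{ for some }l\le N\}\le\sum_{l=1}^N E\xi_l^2/c_l^2. \tag{4.1}$$

**LEMMA 4.1.** *Suppose that $Ee_1^2<\infty$ and that, for some positive $a,K,\delta$, we have $m'\ge a$, $a\le g\le K$ and $v\le K$ on $[x_0-2\delta,x_0+2\delta]$. Then there is a constant $C$ such that*

$$ED_n(t)\le Cn^{1/3}\qquad\text{for all }n\ge1\text{ and }|t-x_0|\le\delta.$$

**PROOF.** By Lemma 2.1 and symmetry, it suffices to bound $EM^+$. For $x>t$ put $\rho(x)=F(x)-F(t)$. With $c=a\min(1/K,\delta)$,

$$m(x)-m(t)\ge a\min(x-t,\delta)\ge c\rho(x). \tag{4.2}$$

Condition on the design $\mathbf X=(X_1,\dots,X_n)$. The errors are then independent and centered, and the accumulated drift $A_i=\sum_{t<X_l\le X_i}d_l$ is nondecreasing in $X_i$. By (4.1),

$$P\{M^+>y\mid\mathbf X\}\le\sum_{X_i>t}\frac{v(X_i)}{(y+A_i)^2},\qquad y>0.$$

Integrate this over $y>n^{1/3}$, use the bound $1$ for smaller $y$, and take expectations:

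$$EM^+\le n^{1/3}+E\Big[\frac{n\,v(X_1)}{n^{1/3}+A_1};\ X_1>t\Big]. \tag{4.3}$$

Now condition only on $X_1=x>t$, and put $p=\rho(x)/2$. The number $B$ of indices $l\ge2$ with $t<X_l\le x$ and $\rho(X_l)\ge p$ is binomial $(n-1,p)$. Counting $X_1$ as well, (4.2) gives $A_1\ge cp(B+1)$. Since $E(B+1)^{-1}=[1-(1-p)^n]/(np)\le1/(np)$, we obtain

$$E[n/A_1\mid X_1=x]\le\frac4{c\rho(x)^2}.$$

The expectation on the right of (4.3) is therefore at most

$$\int_t^\infty\min\Big\{n^{2/3},\frac4{c\rho(x)^2}\Big\}v(x)\,dF(x)
\le K\int_0^\infty\min\Big\{n^{2/3},\frac4{cu^2}\Big\}du+\frac{4Ee_1^2}{c(a\delta)^2}.$$

Here we substituted $u=\rho(x)$ on $(t,t+\delta]$, and used $\rho\ge a\delta$ beyond $t+\delta$. The last integral equals $4c^{-1/2}n^{1/3}$. □

**THEOREM 4.2.** *Let $k(u)=\mathbf 1(|u|\le1/2)$. Suppose that $g(x_0)>0$ and $m'(x_0)>0$, that $g'$ and $m''$ exist and are bounded near $x_0$, that $v$ is continuous at $x_0$, and that $E|Y_1|^3<\infty$. If $nb_n^3\to\infty$ and $nb_n^5\to0$, then*

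$$(nb_n)^{1/2}[m_n(x_0)-m(x_0)]\to_d N\big(0,v(x_0)/g(x_0)\big).$$

**PROOF.** Write $b=b_n$, $W=[x_0-b/2,x_0+b/2]$ and $Z_i=[Y_i-m(x_0)]\mathbf 1(X_i\in W)$. By Chebyshev's inequality, $N_n(W)/(nb)\to_p g(x_0)$. Almost surely on $\{N_n(W)>0\}$,

$$N_n(W)[m_n(x_0)-m(x_0)]=\sum_{i=1}^nZ_i-D_n(x_0+b/2)+D_n(x_0-b/2). \tag{4.4}$$

The hypotheses of Lemma 4.1 hold for small $\delta$, and $D_n\ge0$. So the last two terms are $O_p(n^{1/3})$, which is $o_p((nb)^{1/2})$ because $nb^3\to\infty$.

Near $x_0$ we have

$$[m(x)-m(x_0)]g(x)=m'(x_0)g(x_0)(x-x_0)+O(|x-x_0|^2). \tag{4.5}$$

The linear term integrates to $0$ over $W$, so $EZ_1=O(b^3)$. Also $EZ_1^2=b[v(x_0)g(x_0)+o(1)]$ and $E|Z_1|^3=O(1)$. Hence $(nb)^{-1/2}\sum Z_i$ has mean $O((nb^5)^{1/2})\to0$ and variance tending to $v(x_0)g(x_0)$. The third absolute central moments of its terms add up to $O((nb^3)^{-1/2})\to0$.

By Lyapunov's theorem, or by Chebyshev's inequality if $v(x_0)=0$, this sum converges in distribution to $N(0,v(x_0)g(x_0))$. The result follows from (4.4) and Slutsky's theorem. □

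**REMARK 4.3.** This contains Mukerjee's Theorem 4.2 in full. Each hypothesis above appears among his or is immediate from them, except $m'(x_0)>0$. In its place he assumes $|m(x)-m(x_0)|\sim A|x-x_0|^\alpha$ with $A>0$ and $1\le\alpha<2$. But he also assumes that $m''$ is bounded near $x_0$, so $m'(x_0)=0$ would give $|m(x)-m(x_0)|=O(|x-x_0|^2)$, a contradiction. His conditions therefore force $m'(x_0)>0$ and $\alpha=1$. We have not needed his conditions on $g''$ and $v'$, or the restriction $n(b_n/\log\log n)^{2\alpha+1}\to\infty$.

Because Lemma 4.1 bounds an expectation, it can be integrated over the level sets of a kernel.

**COROLLARY 4.4.** *Let $k$ be any log-concave density with $\int uk(u)\,du=0$. Under the remaining hypotheses of Theorem 4.2,*

$$(nb_n)^{1/2}[m_n(x_0)-m(x_0)]\to_d N\Big(0,\frac{v(x_0)}{g(x_0)}\int k^2\Big).$$

**PROOF.** Write $b=b_n$. Choose $\delta$ so small that Lemma 4.1 applies and (4.5) holds for $|x-x_0|\le\delta$. Put

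$$w(x)=k[(x_0-x)/b]\,\mathbf 1(|x-x_0|\le\delta).$$

By (2.3) and $nb^5\to0$, we have $\max_i|k_i(x_0)-w(X_i)|=O(e^{-\gamma\delta/b})=o(1/n)$. With (2.2), this gives $\sum k_i(x_0)=\sum w(X_i)+o(1)$ and

$$\sum_ik_i(x_0)[m_n^*(X_i)-m(x_0)]=\sum_iZ_i-\sum_iw(X_i)[Y_i-m_n^*(X_i)]+o_p(1),$$

where now $Z_i=w(X_i)[Y_i-m(x_0)]$.

We can write $w=\int_0^{\sup k}\mathbf 1(w>y)\,dy$, and each set $\{w>y\}$ is a subinterval of $[x_0-\delta,x_0+\delta]$. Lemma 4.1 therefore gives

$$E\Big|\sum_iw(X_i)[Y_i-m_n^*(X_i)]\Big|\le2C(\sup k)\,n^{1/3}.$$

Since $k$ has mean $0$ and exponential tails, (4.5) gives $EZ_1=O(b^3)$. Dominated convergence gives $EZ_1^2=b[v(x_0)g(x_0)\int k^2+o(1)]$, and again $E|Z_1|^3=O(1)$. Finally, $\sum w(X_i)/(nb)\to_p g(x_0)$ by Chebyshev's inequality. The theorems of Lyapunov and Slutsky finish the proof as before. □
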